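# The Worst-Case Tolerance of the Augmented Synchronization Test Is Exponentially Small in the Number of Parallel Classical Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power system is commonly declared stable once its bus frequencies and voltages have settled. Yang, Liu, Liu and Hill formalized this test as augmented synchronization and gave conditions that justify it. Their conditions exclude every bus with three or more generators, and do not say how well the voltages must settle. We determine the worst-case tolerance for $N$ classical generators on one bus of an arbitrary network. Suppose that the parameters, speeds and bus voltage stay in fixed ranges, and that each unit is loaded below its pull-out power by a fixed margin. Then the derivatives of the bus voltages control the rotor speeds with Hölder exponent $c/N$, up to a term that decays exponentially in the observation time. In particular, a pole slip produces a signal of at least $e^{-CN}/L$, where $L$ measures the admittance at the bus. Two-bus examples show that both orders in $N$ are optimal. Undamped units rule out every exponent above $1/N$. Damped units with fixed parameters can all slip poles forever with a signal $O(N2^{-N})$. For large $N$, hidden slipping can even attract an open set of initial states, if the tie reactance is polynomially small and the damping is sufficiently small depending on $N$.

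**Index Terms.** Transient stability, augmented synchronization, detectability, pole slipping, splay state.

## I. Introduction

Operators observe bus voltages, while transient stability concerns the rotors behind them. Yang, Liu, Liu and Hill [1] made the link precise. They call a state with constant bus phases and magnitudes *augmented synchronization* (AS), and give conditions under which convergence to it implies convergence to the equilibrium set. They name this implication *AS-detectability*, and point out that it is much weaker than output-to-state stability [2].

Two things separate this theory from a usable test. First, it assumes a rank condition, called non-degeneracy, which fails for every solution once three generators share a bus. Second, a measurement shows only that the voltages are steady within some tolerance. The currents of parallel units can cancel, so the tolerance may depend on their number.

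Later work on equilibrium-independent analysis develops stability certificates [3]. Observability of differential-algebraic power system models is studied by rank tests [4]. Observability from aggregate outputs [5] and its loss under symmetry [6] have also been examined. To our knowledge, none of these works bounds how nearly $N$ different generators can cancel.

The relevant motions are known in oscillator theory. In a *splay state*, identical oscillators follow one waveform with equally spaced delays. Existence is classical for Josephson arrays [7], and stability has been studied by averaging and continuum limits [8], [9]. Self-balancing of mechanical rotors is a related effect [10]. We use this known ansatz. Our concern is whether any other motion can hide much better, and whether a hidden motion can be stable in a power system.

The contributions are as follows.

- **A lower bound on the signal.** Consider $N$ classical generators at one bus, with bounded parameters and speeds and a loading margin (Assumption 1). We prove an estimate of output-to-state type with Hölder exponent $c/N$ (Theorem 4). The units need not be identical, and no rank condition is used. A pole slip therefore leaves a signal of at least $e^{-CN}/L$ in a window whose length is independent of $N$ (Corollary 5).
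- **Examples of matching order.** For each $N\ge2$, undamped units show that the exponent cannot exceed $1/N$ (Theorem 6). With fixed damping and loading, all units can slip forever with a signal $O(N2^{-N})$ (Theorem 8). For large $N$, the same can happen from an open set of initial states in a lossless inductive system with a stiff tie and small, $N$-dependent damping (Theorem 9).

Section II gives the model and the two problems. Section III proves the lower bound, and Section IV constructs the examples. Section V evaluates one of them, and Section VI states what remains open.

*Notations:* $i$ is the imaginary unit and $\mathbb D_R=\{t\in\mathbb C:|t|<R\}$. For a $2\pi$-periodic function $h$, $\hat h_n$ are its Fourier coefficients and $[h]=\hat h_0$ is its mean. An average over the units is written $\langle\cdot\rangle$. Positive constants $c,C$ may change from line to line and never depend on $N$.

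## II. Problem Formulation

### A. Power System Model

Consider continuously differentiable solutions of the structure-preserving model

$$\dot x=f(x,z),\qquad 0=g(x,z),\tag{1}$$

where $z$ collects the phases and magnitudes of all bus voltages. One bus, with voltage $V\angle\theta$, carries a *plant* of $N$ classical generators:

$$\dot\delta_k=\omega_k,\qquad M_k\dot\omega_k=-D_k\omega_k+P_k-K_kV\sin(\delta_k-\theta).\tag{2}$$

Here $K_k=E_k/X_k$, where $E_k$ is the internal voltage and $X_k$ is the transient reactance. The reactive output of unit $k$ is $K_kV\cos(\delta_k-\theta)-V^2/X_k$. The other buses may carry arbitrary devices.

Let $P^{\rm net}(z)$ and $Q^{\rm net}(z)$ be the powers drawn from the plant bus by lines and static loads. Its two balance equations read

$$\sum_{k=1}^NK_ke^{i\delta_k}=\Phi(z):=\frac{e^{i\theta}}V\Big(Q^{\rm net}+iP^{\rm net}+V^2\sum_kX_k^{-1}\Big).\tag{3}$$

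**Assumption 1.** There are $\Lambda\ge2$ and $L\ge1$ such that, for all $k$ and throughout the time interval considered:

1. $M_k,K_k,V\in[1/\Lambda,\Lambda]$, $\;0\le D_k\le\Lambda$, and $|\omega_k|\le\Lambda$;
2. $|P_k|\le(1-1/\Lambda)K_kV$;
3. $|\frac{d}{dt}\Phi(z(t))|\le L\|\dot z(t)\|$.

The second condition keeps each unit below its pull-out power. The third holds whenever the derivative of $\Phi$ is bounded along the solution.

### B. Augmented Synchronization with a Tolerance

Convergence to augmented synchronization means $\dot z\to0$ [1]. We compare the motion of the plant with the signal observed over a window of length $T$:

$$\eta(t)=\max_k\big(|\omega_k(t)|+|\dot\omega_k(t)|\big),\qquad \epsilon_T(t)=\max_{t-T\le s\le t}\|\dot z(s)\|.\tag{4}$$

A unit *slips a pole* when $\delta_k-\theta$ changes by $2\pi$.

**Remark 1.** Non-degeneracy [1, Definition 4] requires the Jacobian of $g$, with respect to the states that appear in it, to have full column rank. The angles $\delta_1,\dots,\delta_N$ enter only two rows of $g$. Hence every solution is degenerate when $N\ge3$.

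### C. Problem Statement

**Problem 1.** How small must $\epsilon_T$ be to guarantee that $\eta$ is small and that no unit slips?

**Problem 2.** How small can $\|\dot z\|$ remain while the plant keeps moving? Can such a motion attract nearby solutions?

## III. Why an Exponentially Small Tolerance Suffices

We continue the rotor motions to complex time. Near their singularities, all units contribute with the same sign to a suitable derivative, because inertia is positive. This limits cancellation. Constants in this section depend only on $\Lambda$.

### A. The Swing Equation in Complex Time

Fix a time, called $0$, and let $V_0\angle\theta_0$ be the bus voltage at that time. Let $\tilde\delta_k$ solve (2) with the voltage frozen at this value and with the actual state at time $0$. Put $\phi_k=i(\tilde\delta_k-\theta_0)$ and $u_k=e^{\phi_k}$. Dropping the index, we have

$$\phi''+\gamma\phi'=ip-\kappa\sinh\phi,\tag{5}$$

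where $\gamma=D/M$, $p=P/M$ and $\kappa=KV_0/M$. Assumption 1 gives $0\le\gamma\le C$, $c\le\kappa\le C$ and $\kappa^2-p^2\ge c$.

By the holomorphic existence theorem, there is $r_0\in(0,1]$, depending only on $\Lambda$, such that every $\phi_k$ is holomorphic in $\mathbb D_{2r_0}$.

**Lemma 1.** Let $\phi$ solve (5).

1. If $\phi$ is holomorphic for $|t-t_1|<r_0$, then $|\phi'(t_1)|+|\operatorname{Re}\phi(t_1)|\le C$.
2. If $\phi$ is holomorphic in $\mathbb D_R$ with $R\ge2r_0$, then $|\phi'(0)|+|\phi''(0)|\le Ce^{-cR}$.

*Proof.* 1) Take $t_1=0$. As in the usual proof of Bloch's theorem, let $t_*$ maximize $(r_0/2-|t|)^2|\phi'(t)|$ over $|t|\le r_0/2$. Put $d=r_0/2-|t_*|$ and $\rho=|\phi'(t_*)|$.

Suppose $d^2\rho\ge1$, so that $1\le1/d\le\sqrt\rho$. We have $|\phi'|\le4\rho$ for $|t-t_*|\le d/2$. For $|t-t_*|\le d/4$, Cauchy's estimate gives $|\phi''|\le16\rho^{3/2}$, and then (5) gives

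$$\sinh|\operatorname{Re}\phi|\le|\sinh\phi|\le C\rho^{3/2}.$$

The gradient estimate for the harmonic function $\operatorname{Re}\phi$ yields $\rho\le C\sqrt\rho\,(1+\log\rho)$, so $\rho\le C$.

In either case $d^2\rho\le C$, and hence $|\phi'|\le C$ for $|t|\le r_0/4$. Cauchy's estimate bounds $\phi''(0)$, and (5) bounds $\operatorname{Re}\phi(0)$.

2) By part 1, $|\phi'|+|\operatorname{Re}\phi|\le C$ for $|t|\le R-1$. For $\ell\ge1$, harmonic derivative estimates give $|\phi'|+|\phi''|\le C/\ell$ on $|t|\le R-1-\ell$. There (5) implies

$$\kappa^2\cosh^2\phi=\kappa^2-p^2+O(1/\ell),$$

so $|\kappa\cosh\phi|\ge c$ for all large $\ell$.

The function $y=\phi'$ solves $y''+\gamma y'+\kappa(\cosh\phi)y=0$. Cauchy's estimates therefore give

$$\max_{|t|\le s}|y|\le\frac C\ell\max_{|t|\le s+\ell}|y|,\qquad s\le R-1-\ell.$$

Fix $\ell$ so that the factor is at most $1/2$, and iterate. This gives $\max_{|t|\le1}|y|\le Ce^{-cR}$, and the claim follows. If $R\le\ell+2$, part 1 already suffices. ∎

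The next lemma controls a solution up to the boundary of any disc in which it is holomorphic. Write $t=s\nu$ with $|\nu|=1$, and call $r=R-s$ the *depth* of $t$. Define

$$U=|u|+|u|^{-1},\qquad \psi=\tfrac12\log(1+|u|^2).$$

**Lemma 2.** Let $\phi$ solve (5) in $\mathbb D_R$, where $2r_0\le R<\infty$. Then

$$|\phi'|^2\le CU\quad\text{in }\mathbb D_R,\tag{6a}$$

$$\partial_s\psi\ge c\,r(1+|u|)-C\quad\text{for }0<r\le r_0.\tag{6b}$$

*Proof.* Put $w=e^{-\phi/2}$ and $H=\frac12\phi'^2+\kappa\cosh\phi$. Then $\phi'=-2w'/w$, and

$$H'=ip\phi'-\gamma\phi'^2,\qquad w'^2=\tfrac12Hw^2-\tfrac\kappa4(1+w^4),\qquad |\phi'|^2\le2|H|+\kappa U.\tag{7}$$

*Step 1: a large value of $u$ points toward the boundary.* Let $A\ge1$. Suppose that at a point $t_1=s\nu$ of depth $r\le r_0$ we have $|H|\le A/|w|$, with $|w|$ sufficiently small depending on $A$. We claim that at this point

$$r\le C|w|,\qquad \operatorname{Re}(\nu\phi')\ge c\,r|u|-C_A.\tag{8}$$

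Let $\mathcal O\subset\mathbb D_R$ be the open set where $|w|<1/2$ and $|Hw^2|<\kappa/4$. By (7), $c\le|w'|\le C$ on $\mathcal O$. Put $w_1=w(t_1)$, and let $t(\lambda)$, $0\le\lambda<\lambda_*$, be the maximal solution in $\mathcal O$ of

$$dt/d\lambda=-w_1/w'(t),\qquad t(0)=t_1.$$

On this curve $w=(1-\lambda)w_1$. Since $w$ has no zeros, $\lambda_*\le1$.

Along the curve, $dH/dw=-4\gamma w'/w^2-2ip/w$. Integration gives $|H|\le(A+C)/|w|$, so $|Hw^2|\le(A+C)|w_1|\le\kappa/8$. The curve has speed at most $C|w_1|$, and these bounds show that it can leave $\mathcal O$ only at $|t|=R$. This proves the first part of (8).

Also, $w'^2=-\kappa/4+O_A(|w_1|)$ along the curve. By continuity, $w'=w'(t_1)+O_A(|w_1|)$. The endpoint is therefore

$$t_1+\lambda_*\big(2/\phi'(t_1)+O_A(|w_1|^2)\big).$$

Using $|t_1+h|\le s+\operatorname{Re}(\bar\nu h)+|h|^2/(2s)$ and $s\ge r_0$, we get

$$0<r\le\lambda_*\Big(\frac{2\operatorname{Re}(\nu\phi'(t_1))}{|\phi'(t_1)|^2}+C_A|w_1|^2\Big).$$

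The bracket is positive, so $\lambda_*$ may be replaced by $1$. Since $|\phi'(t_1)|^2$ is comparable to $|w_1|^{-2}=|u(t_1)|$, (8) follows.

*Step 2: the energy satisfies $|H|\le C\sqrt U$.* Fix a ray. Put $\chi=\tanh\operatorname{Re}\phi$ and $W=H+2\gamma\chi\phi'$. Correcting the energy in this way is a familiar device for movable singularities [11]. From (5) and (7),

$$\begin{aligned}\partial_sW={}&\nu\big(-2\gamma H+2\gamma\kappa(\cosh\phi-\chi\sinh\phi)+(ip-2\gamma^2\chi)\phi'+2i\gamma p\chi\big)\\&+2\gamma(1-\chi^2)\,\phi'\operatorname{Re}(\nu\phi').\end{aligned}$$

Here $|\cosh\phi-\chi\sinh\phi|\le1$ and $1-\chi^2=4/U^2$. The last inequality in (7) gives $|H|\le2|W|+C\sqrt U$, and then $|\partial_sW|\le C(|W|+\sqrt U)$.

Lemma 1 bounds $W$ at depth $r_0$. Gronwall's inequality now gives a constant $A_0$ such that

$$|H(s\nu)|\le A_0Y,\qquad Y:=\max_{R-r_0\le s'\le s}\sqrt{U(s'\nu)}.$$

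It remains to show $Y\le C\sqrt{U(s\nu)}$. Since $U\ge2$, we may assume that $Y$ is large. Let the maximum be attained at $s_1$. The substitution $(\phi,p)\mapsto(-\phi,-p)$ preserves $H$ and $U$, so we may also assume $|u(s_1\nu)|\ge1$.

Then $|w(s_1\nu)|\le\sqrt2/Y$, and Step 1 gives $s-s_1\le C/Y$. On $[s_1,s]$ we have $|H|\le A_0Y$. Hence (7) gives $|w'|\le C$ for as long as $|w|^2\le1/Y$. For large $Y$, it follows that $|w|\le C/Y$ on the whole interval. Thus $\sqrt{U(s\nu)}\ge cY$.

*Step 3: conclusion.* Step 2 and (7) give (6a) at depth at most $r_0$, and Lemma 1 gives it elsewhere. For (6b), write

$$\partial_s\psi=\sigma\operatorname{Re}(\nu\phi'),\qquad \sigma=|u|^2/(1+|u|^2).$$

If $|u|$ exceeds a suitable constant, Step 2 allows us to apply (8). Otherwise (6a) gives $|\partial_s\psi|\le C$. Both cases yield (6b). ∎

### B. Limits on Cancellation

**Theorem 3.** Let $R$ be the smallest radius of convergence at $0$ of $\phi_1,\dots,\phi_N$, and suppose $R<\infty$. Then $F(t)=\sum_kK_k(u_k(t)-u_k(0))$ satisfies

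$$\max_{-R/2\le t\le0}|F(t)|\ge e^{-CNR}.$$

*Proof.* Let $S=\sum_k(1+|u_k|)$. Write $S^*(r)$ and $F^*(r)$ for the maxima of $S$ and $|F|$ on the circle of depth $r$. Clearly $F^*\le CS^*$.

*Step 1: growth of $S^*$.* We claim that for $0<r\le r_0$,

$$S^*(r/2)\le CS^*(r),\qquad S^*(r)\ge c/r^2.\tag{9}$$

By (6a), each $j_k=(1+|u_k|)^{-1/2}$ is $C$-Lipschitz, and $|\partial_s\psi_k|\le C/j_k$. Comparison with (6b) gives $j_k\ge cr$ at depth $r$. On each ray, the value of $j_k$ at depth $r$ is therefore at most $C$ times its value at depth $r/2$. This proves the first inequality.

Choose $k$ whose radius is exactly $R$. If $U_k$ were bounded, (6a) and the local existence theorem would extend $\phi_k$ to a larger disc. So $U_k$ is unbounded. Since $u_k(\bar t)=1/\overline{u_k(t)}$, so is $u_k$. The Lipschitz extension of $j_k$ thus vanishes at a boundary point, which proves the second inequality.

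*Step 2: $F$ controls $S$.* Along a ray,

$$\partial_s^2\psi_k=\sigma_k\operatorname{Re}(\nu^2\phi_k'')+2U_k^{-2}\big(\operatorname{Re}(\nu\phi_k')\big)^2.$$

Insert (5), and use (6a), $M_k\kappa_k=K_kV_0$ and $\sigma_k\sinh\phi_k=u_k/2+O(1)$. This gives

$$M_k\partial_s^2\psi_k=-\tfrac12V_0\operatorname{Re}(\nu^2K_ku_k)+O\big(\sqrt{1+|u_k|}\big).$$

Let $\Psi=\sum_kM_k\partial_s\psi_k$. By Cauchy–Schwarz and $S\ge N$,

$$|\partial_s\Psi|\le C|F|+C\sqrt{NS}.$$

At depth $r_0$, Lemma 1 gives $|\Psi|\le CN$. Since every $M_k\ge1/\Lambda$, (6b) gives $c\,rS\le\Psi+CN$. Hence $Z(r)=rS((R-r)\nu)$ satisfies

$$Z(r)\le CN+C\int_r^{r_0}F^*(r')\,dr'+C\int_r^{r_0}\sqrt{NZ(r')/r'}\,dr'.$$

The last integral is at most $2\sqrt{N\max_{[r,r_0]}Z}$. Take the maximum over $[r,r_0]$ and absorb this term by Young's inequality. Maximizing over rays gives

$$rS^*(r)\le CN+C\int_r^{r_0}F^*(r')\,dr'.$$

Now fix $r=c_*/N$ with a small constant $c_*$. By (9), $rS^*(r)\ge cN/c_*$, so the term $CN$ can be absorbed too:

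$$rS^*(r)\le C\int_r^{r_0}F^*(r')\,dr'.\tag{10}$$

*Step 3: return to real time.* Let $\varepsilon=\max_{[-R/2,0]}|F|$. By (10), $\varepsilon>0$, and we may assume $\varepsilon<1$.

We use the two-constants theorem [12, Section 4.3]. Suppose a function holomorphic near the closed unit disc is bounded by $B$ on the circle and by $\varepsilon$ on $[-1/2,0]$. Then it is bounded by $\varepsilon^hB^{1-h}$, where $h$ is the harmonic measure of that segment in the slit disc. The function $h$ is continuous and positive on $|t|\le3/4$. Comparison with $\log(1/|t|)$ outside that set gives $h(t)\ge c(1-|t|)$.

Apply this in the disc of radius $R-r/2$, with $B=\max\{1,F^*(r/2)\}$. By (9), $B\le CS^*(r)$. Therefore

$$F^*(r')\le CS^*(r)\,\varepsilon^{cr'/R},\qquad r\le r'\le r_0.$$

Substitution in (10) gives $r\le CR/\log(1/\varepsilon)$. Since $r=c_*/N$, the theorem follows. ∎

**Remark 2.** Positive weights play a similar role in Turán-type lower bounds for power sums [13, Chapter 5]. Here the summands solve different nonlinear equations, and (6b) supplies the positivity.

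### C. Quantitative Detectability

**Theorem 4.** If Assumption 1 holds on $[t-T,t]$, then

$$\eta(t)\le C\Big(e^{-cT}+\big(L\,\epsilon_T(t)\big)^{c/N}\Big),\tag{11}$$

where $c$ and $C$ depend only on $\Lambda$.

*Proof.* Take $t=0$, write $\epsilon=\epsilon_T(0)$, and suppose $\eta(0)>0$. The frozen and actual motions have the same speeds and accelerations at $0$. Lemma 1 shows that the radius $R$ of Theorem 3 is finite and that $\eta(0)\le Ce^{-cR}$. This proves (11) if $R\ge2T$.

Otherwise $\|z(s)-z(0)\|\le R\epsilon$ on $[-R/2,0]$. The frozen real vector field is globally $C$-Lipschitz, so Gronwall's inequality gives $|\delta_k-\tilde\delta_k|\le Ce^{CR}\epsilon$ there. By (3) and Theorem 3,

$$e^{-CNR}\le\max_{[-R/2,0]}|F|\le LR\epsilon+CNe^{CR}\epsilon.$$

Since $R\ge2r_0$ and $L\ge1$, enlarging $C$ gives $L\epsilon\ge e^{-CNR}$. Combining this with $\eta(0)\le Ce^{-cR}$ proves (11). ∎

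**Corollary 5.** There are $T_0$ and $C$, depending only on $\Lambda$, with the following property. If Assumption 1 holds on $[t-T_0,t]$ and $\cos(\delta_k(t)-\theta(t))=0$ for some $k$, then

$$\epsilon_{T_0}(t)\ge e^{-CN}/L.$$

Every pole slip passes through such an angle.

*Proof.* At that time $|M_k\dot\omega_k+D_k\omega_k|\ge K_kV/\Lambda$, so $\eta(t)\ge\Lambda^{-4}$. Choose $T_0$ so that the first term in (11) is at most half of this value. ∎

## IV. When Rotor Motion Stays Hidden

We now turn to Problem 2. Constants in this section depend only on the parameters declared fixed.

### A. A Two-Bus System

The plant has $N$ identical units with parameters $M,D,P,E,X$, and $K=E/X$. A line of reactance $X_0/(2N)$ joins it to a second bus. That bus carries a source $E_0\angle\delta_0$ behind a further reactance $X_0/(2N)$. Thus $X_0>0$ is the tie reactance in per unit of the plant's total rating. We consider two sources:

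- $\mu=0$: a stiff source, with $\delta_0\equiv0$;
- $\mu=1$: a classical generator with inertia $NM$, damping $ND$ and input $NP_0$.

Put $\alpha_k=\delta_k-\delta_0$. Kirchhoff's law gives the plant voltage

$$v=e^{i\delta_0}\big(a+b\langle e^{i\alpha}\rangle\big),\qquad a=\frac{XE_0}{X+X_0},\quad b=\frac{X_0E}{X+X_0}.\tag{12}$$

The second bus has voltage $v_0=(v+E_0e^{i\delta_0})/2$. We assume $a>b$ throughout. Both voltages then have modulus at least $a-b$, and the algebraic equations are nonsingular on this branch. The dynamics are

$$M\ddot\alpha_k+D\dot\alpha_k=P-\mu P_0-Ka\big(\sin\alpha_k+\mu\langle\sin\alpha\rangle\big)-\frac{Kb}N\sum_l\sin(\alpha_k-\alpha_l),\tag{13a}$$

$$M\ddot\delta_0+D\dot\delta_0=\mu\big(P_0+Ka\langle\sin\alpha\rangle\big).\tag{13b}$$

Here $\Phi=Nv/X+2N(v-v_0)/X_0$, so we may take $L=CN(1+1/X_0)$. Also,

$$\|\dot z\|\le C\Big(|\dot\delta_0|+\Big|\frac d{dt}\langle e^{i\alpha}\rangle\Big|\Big).\tag{14}$$

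We seek splay solutions $\alpha_k(t)=\beta(\tau+2\pi k/N)$ with $\tau=\Omega t$. Averaging over the units becomes the projection $\Pi$ onto the harmonics divisible by $N$. Equation (13a) becomes

$$\begin{gathered}\beta''+\zeta\beta'+G(\beta)=\frac{P-\mu P_0}{M\Omega^2},\\ G(\beta)=\lambda_1(\sin\beta+\mu\Pi\sin\beta)+\lambda_2\operatorname{Im}(e^{i\beta}\Pi e^{-i\beta}),\end{gathered}\tag{15}$$

where $\zeta=D/(M\Omega)$, $\lambda_1=Ka/(M\Omega^2)$ and $\lambda_2=Kb/(M\Omega^2)$.

For $\varrho\ge2$, let $|h|_\varrho=\sum_n|\hat h_n|\varrho^{|n|}$. This is a Banach algebra norm, and $\Pi$ has norm one. Pointwise,

$$|\Pi h-[h]|\le\varrho^{-N}|h|_\varrho,\qquad |(\Pi h)'|\le N\varrho^{-N}|h|_\varrho.\tag{16}$$

### B. Hidden Swinging

**Theorem 6.** Let $\mu=0$ and $D=P=0$, and fix the other parameters. There is $c_0>0$ such that, for every $N\ge2$ and $0<s\le c_0/2$, the system has a periodic solution with

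$$\max_t|\omega_1(t)|\ge cs,\qquad \max_t\|\dot z(t)\|\le CN(s/c_0)^N.$$

Assumption 1 holds with $\Lambda$ independent of $N$ and $s$. Hence the exponent in (11) cannot be replaced by any number above $1/N$, even if the other constants may depend on $N$.

*Proof.* Put $b_1=b/(a+b)$, and write $M\Omega^2=K(a+b)(1+\sigma)$ with $\sigma$ unknown. Equation (15) takes the form

$$(1+\sigma)\beta''+\beta-b_1\Pi\beta+\mathcal R(\beta)=0,$$

where $\mathcal R$ contains the terms of degree at least three. On the ball $|\beta|_\varrho\le2c_0\le1$, it has norm at most $Cc_0^3$ and Lipschitz constant at most $Cc_0^2$. These bounds are uniform in $\varrho$ and $N$, and $\mathcal R$ preserves real even functions.

Take $\varrho=c_0/s$ and $\beta=s\cos\tau+\xi$. Here $\xi$ is real and even, $\hat\xi_{\pm1}=0$, and $|\xi|_\varrho\le c_0$. The equation is equivalent to

$$\sigma=\frac{2\hat{\mathcal R}_1}s,\qquad \hat\xi_n=\frac{\hat{\mathcal R}_n}{(1+\sigma)n^2-1+b_1\mathbf 1_{N\mid n}}\quad(n\ne\pm1).$$

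Since $|\hat h_1|\le(s/c_0)|h|_\varrho$, the first formula defines $\sigma(\xi)$ with size $O(c_0^2)$ and Lipschitz constant $O(c_0)$. For small $c_0$, the denominators have modulus at least $c(1+n^2)$. The second formula then defines a map of $\xi$ with size $O(c_0^3)$ and Lipschitz constant $O(c_0^2)$. This is a contraction of the ball, so it has a fixed point.

We have $s/2\le\max|\beta'|\le2c_0$, and (14) and (16) bound $\dot z$. The last assertion follows by letting $T\to\infty$ and then $s\to0$ in (11). ∎

### C. Hidden Pole Slipping

**Lemma 7.** Suppose $D\ge0$ and $(1+\mu)\lambda_1+\lambda_2\le1/32$, with $\Omega$ in a fixed compact subset of $(0,\infty)$. For every $N$ there is $\beta=\tau+\xi$, with $\xi$ periodic and of zero mean, that solves (15) for the inputs

$$P=D\Omega+Ka[\sin\beta],\qquad P_0=-Ka[\sin\beta].\tag{17}$$

The function $\xi$ depends continuously on $(\zeta,\lambda_1,\lambda_2)$ in $C^1$, and is odd if $\zeta=0$. It gives a solution of (13) with periodic $\delta_0$ and

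$$\tfrac34\Omega\le\dot\alpha_k\le\tfrac54\Omega,\qquad\|\dot z\|\le CN2^{-N}.\tag{18}$$

*Proof.* Take $\varrho=2$. On the ball $|\xi|_\varrho\le1/4$ we have $|e^{\pm i\beta}|_\varrho\le2e^{1/4}$. Thus $G$ has norm at most $4e^{1/2}/32<1/4$ and Lipschitz constant at most $8e^{1/2}/32<1/2$. The map

$$\hat\xi_n\mapsto\hat G_n/(n^2-i\zeta n),\qquad n\ne0,$$

is therefore a uniform contraction on the real functions of zero mean in this ball. It is continuous in the parameters, and it preserves odd functions when $\zeta=0$.

Its fixed point solves all nonzero harmonics of (15). Since $\Pi$ is an orthogonal projection, $[G]=(1+\mu)\lambda_1[\sin\beta]$. So (17) solves the zero harmonic.

For $\mu=1$, the right side of (13b) is $Ka(\Pi\sin\beta-[\sin\beta])$. Solving by Fourier series gives a periodic $\delta_0$ with $|\dot\delta_0|\le C2^{-N}$. Finally, $|\xi'|\le|\xi|_\varrho\le1/4$. Together with (14) and (16), this gives (18). ∎

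**Theorem 8.** Let $\mu=0$, and fix parameters with

$$D>0,\qquad 0<P<K(a-b),\qquad MP^2\ge40K(a+b)D^2.$$

For every $N$, the system has an equilibrium. It also has a solution with bounded $z$ such that, at all times,

$$\omega_k\ge\frac{2P}{3D}\quad(k=1,\dots,N),\qquad \|\dot z\|\le CN2^{-N}.$$

This solution satisfies Assumption 1 with fixed $\Lambda$ and $L=O(N)$.

*Proof.* The common angle $\alpha_k=\arcsin(P/(Ka))$ is an equilibrium.

For $\Omega\in[0.9P/D,\,P/D]$ we have $\lambda_1+\lambda_2<1/32$, so Lemma 7 applies. Multiply (15) by $\beta'$ and take the mean. The term $[\beta'G]$ vanishes, because $[\beta'\sin\beta]=0$ and $[h'\Pi h]=0$ for real periodic $h$. The input required by (17) is therefore

$$D\Omega\big(1+[\xi'^2]\big).$$

It is continuous in $\Omega$. It is at most $0.9\cdot\frac{17}{16}P<P$ at the left endpoint and at least $P$ at the right endpoint. So it equals $P$ for some $\Omega$. The remaining claims follow from (12) and (18). ∎

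Corollary 5 and Theorem 8 determine the worst case. For a sufficiently large fixed $\Lambda$ and a sufficiently large polynomial bound on $L$, the smallest value of $\limsup_{t\to\infty}\|\dot z\|$ compatible with perpetual pole slipping is $e^{-\Theta(N)}$.

### D. Attracting Hidden Pole Slipping

Theorem 8 makes no stability claim. One might hope to obtain a larger tolerance by discarding a null set of initial states, as [1, Remark 5] does for unstable equilibria. The next theorem shows that this fails under Assumption 1.

**Theorem 9.** Let $\mu=1$. Fix $M,E,E_0,X$ and $\Omega>0$ with $M\Omega^2\ge100KE_0$. There are $c_1>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $X_0=c_1/N^2$. Let $D>0$ be sufficiently small depending on $N$, and choose the inputs by (17). Then all solutions from a nonempty open set of initial states have bounded $z$ and satisfy

$$\liminf_{t\to\infty}\omega_k\ge\Omega/2\quad(k=1,\dots,N),\qquad \limsup_{t\to\infty}\|\dot z\|\le CN2^{-N}.$$

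They satisfy Assumption 1 with fixed $\Lambda$ and $L=O(N^3)$.

*Proof.* Take $c_1\le1$. Then $\lambda_1\le1/100$ and $\lambda_2\le Cc_1/N^2$, so Lemma 7 applies for large $N$. We show that its orbit is attracting. In Steps 1 and 2, constants are independent of $c_1$, and the norm of a periodic function is $\|h\|=[|h|^2]^{1/2}$.

*Step 1: the harmonics at zero damping.* Let $\zeta=0$ and $u=e^{i\beta}$. Since $\beta$ is odd, $[u]$ is real. Put $\lambda=\lambda_1+\lambda_2[u]$, which has a positive limit as $N\to\infty$.

The pendulum equation $\beta_*''+\lambda\sin\beta_*=0$ has the odd rotating solution $\beta_*=2\operatorname{am}(\mathsf K\tau/\pi,\mathsf k)$. Here $\mathsf K$ is the complete elliptic integral of the first kind, and the modulus satisfies $\mathsf k\mathsf K=\pi\sqrt\lambda$. The Fourier series of the Jacobi function dn [14, (22.11.3)] gives

$$\beta_*'=\sum_{n\in\mathbb Z}\frac{2q^{|n|}}{1+q^{2|n|}}e^{in\tau}.\tag{19}$$

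For large $N$, the nome $q$ stays in a compact subset of $(0,1)$. We have $\sin\beta_*=-\beta_*''/\lambda$ and $\cos\beta_*=\beta_*'^2/(2\lambda)+\text{const}$. By convolution, the $n$th coefficient of $u_*=e^{i\beta_*}$ has modulus at most $C|n|q^{|n|}$ for $n\ne0$.

The difference $\Delta=\beta-\beta_*$ is odd and periodic, so $\|\Delta\|\le\|\Delta'\|\le\|\Delta''\|$. Subtracting the two equations gives

$$\|\Delta''\|\le\lambda\|\Delta\|+(\lambda_1+\lambda_2)\|\Pi u-[u]\|.$$

Also, $\|\Pi u-[u]\|\le\|\Delta\|+CNq^N$ and $\lambda+\lambda_1+\lambda_2\le1/16$. Hence

$$\|\beta''-\beta_*''\|+\|u'-u_*'\|\le CNq^N.$$

Let $\Pi_m$ project onto the harmonics $n\equiv\pm m\pmod N$. For large $N$ and $1\le m\le N/2$, we obtain

$$\|\Pi_m\beta''\|\ge\tfrac12mq^m,\qquad \|\Pi_mu'\|\le Cm^2q^m,\qquad \|\Pi\beta''\|+\|\Pi u'\|\le CN^2q^N.\tag{20}$$

*Step 2: a quadratic form with $N-1$ negative directions.* In the time $\tau$, the linearization of (13a) is

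$$\mathcal M(y''+\zeta y')+\mathcal K(\tau)y=0,\qquad \mathcal M=I-\frac1{2N}\mathbf 1\mathbf 1^{\mathsf T},\tag{21}$$

where

$$(\mathcal Ky)_k=\lambda_1(\cos\alpha_k)y_k+\frac{\lambda_2}N\sum_l\cos(\alpha_k-\alpha_l)(y_k-y_l).$$

The matrix $\mathcal K$ is symmetric, with norm at most $\lambda_1+2\lambda_2\le1/16$. For real $\nu$ and periodic $\mathbb C^N$-valued $Y\in H^1$, define

$$\mathcal Q_\nu(Y)=\big[(Y'+i\nu Y)^*\mathcal M(Y'+i\nu Y)-Y^*(\mathcal K-\tfrac14\zeta^2\mathcal M)Y\big].$$

A function $Y$ lies in the kernel of this Hermitian form exactly when $e^{(-\zeta/2+i\nu)\tau}Y$ solves (21).

At $\zeta=0$, restrict $\mathcal Q_0$ to $Y_k=h_k\alpha_k'$ with constant $h\in\mathbb C^N$. The resulting matrix is

$$B_{kl}=[\mathcal M_{kl}\alpha_k''\alpha_l''-\mathcal K_{kl}\alpha_k'\alpha_l'].$$

Its row sums vanish by integration by parts, since $y=\alpha'$ solves (21). For $k\ne l$, Parseval's identity gives

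$$B_{kl}=-\frac1N\sum_nd_n\cos\frac{2\pi n(k-l)}N,\qquad d_n=\tfrac12\big|\widehat{(\beta'')}_n\big|^2-\lambda_2\big|\widehat{(u')}_n\big|^2.$$

Thus $B$ is circulant. Put $\Sigma_m=\sum_{n\equiv m\ (\mathrm{mod}\ N)}d_n$. The eigenvalue of $B$ on $h_k=e^{2\pi imk/N}$ is

$$\Sigma_0-\tfrac12(\Sigma_m+\Sigma_{-m}).$$

For $1\le m\le N/2$ and sufficiently small $c_1$, (20) gives

$$\sum_{n\equiv\pm m}d_n\ge m^2q^{2m}\big(\tfrac18-C\lambda_2m^2\big)\ge q^N/16.$$

It also gives $|\Sigma_0|\le CN^4q^{2N}$. For large $N$, the matrix $B$ therefore has $N-1$ negative eigenvalues.

So $\mathcal Q_0$ is negative definite on a subspace of dimension $N-1$. By the continuity in Lemma 7, it stays negative definite on that subspace for small $\zeta>0$.

*Step 3: the Floquet multipliers.* We count them in the manner of Krein's stability theory [15]. Since $\mathcal M\succeq I/2$,

$$\mathcal Q_{1/2}(Y)\ge\big(\tfrac18-\tfrac1{16}\big)\|Y\|^2.$$

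The forms $\mathcal Q_\nu$ have discrete spectra, and their ordered eigenvalues are continuous in $\nu$. Each of the lowest $N-1$ eigenvalues must therefore vanish at some $\nu\in(0,1/2)$.

This yields $N-1$ multipliers of the form $e^{-\pi\zeta}e^{2\pi i\nu}$ in the open upper half-plane, counted with multiplicity. Their conjugates give $N-1$ more, and $y=\alpha'$ gives the multiplier $1$. By Liouville's formula, the product of all $2N$ multipliers is $e^{-2\pi N\zeta}$. The remaining multiplier is therefore $e^{-2\pi\zeta}$.

A periodic orbit with a simple multiplier $1$ and all others inside the unit circle is exponentially orbitally stable with asymptotic phase (the Andronov–Witt theorem [16, Chapter IX]). Apply this to (13a), with angles taken modulo $2\pi$.

For nearby solutions, the forcing in (13b) approaches a time shift of the periodic forcing exponentially. Since $D>0$, the speed $\dot\delta_0$ approaches the corresponding periodic speed exponentially, and $\delta_0$ stays bounded. The two limits now follow from Lemma 7.

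Finally, $P\to0$ as $D\to0$, because $\beta$ is odd at $D=0$. So Assumption 1 holds with fixed $\Lambda$ near the orbit. ∎

**Remark 3.** The two terms in $d_n$ have a physical meaning. The recoil of the large rotor pushes the phases of the units apart, while the tie reactance pulls them together. The choice $X_0=c_1/N^2$ lets the recoil win at every harmonic up to $N/2$. It changes $L$ only polynomially, so Corollary 5 still gives a lower bound $e^{-CN}$ for this system.

## V. Illustrative Example

Take $\mu=0$ and, in per unit with time in seconds,

$$M=0.03,\quad D=0.01,\quad P=0.8,\quad E=1.1,\quad E_0=1,\quad X=0.3,\quad X_0=0.1.$$

Then $K=11/3$, $a=0.75$ and $b=0.275$. We have $K(a-b)>1.74$, $MP^2=0.0192$ and $40K(a+b)D^2<0.0151$. Theorem 8 applies, with $72\le\Omega\le80$ rad/s.

By (18), every rotor runs at least $54$ rad/s above synchronous speed. By (12) and (16),

$$|v-[v]|\le0.71\cdot2^{-N},\qquad |\dot v|\le57N2^{-N}.$$

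For $N=20$, the plant voltage stays within $7\times10^{-7}$ per unit of a constant phasor. Its frequency stays within $0.4$ mHz of nominal, while every rotor is more than $8$ Hz away. These figures are proved bounds for model (2). A real machine would need a more detailed model at such a slip.

## VI. Concluding Remarks

For classical generators under Assumption 1, the augmented synchronization test can be made quantitative without non-degeneracy. Its accuracy is governed by the number of units on the bus. The best uniform Hölder exponent lies between $c/N$ and $1/N$. For polynomially bounded $L$, the worst-case tolerance needed to exclude pole slipping is $e^{-\Theta(N)}$, and discarding a null set of initial states does not improve this order.

The constants in the two exponents are not matched. The attracting example uses a tie reactance and a damping that depend on $N$, and we do not know whether both can be fixed. Extending Theorem 4 to flux-decay generators or regulated units at the plant bus also remains open.
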